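\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bone}{{\bf 1}}
\newcommand{\bo}{{\bf 0}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\mCKP}{\mathsf{MinCKP}}
\title{The Approximability of Power Scheduling Problems\\
With Many Sum-of-Squares Covering Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

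\begin{document}
\maketitle

\begin{abstract}
Choosing the cheapest set of generators that meets a demand for apparent power is a binary covering problem whose constraint is a sum of two squares of non-negative linear functions. Nguyen, Elbassioni, Karapetyan and Khonji gave a polynomial time approximation scheme for it, and asked about more squares and more constraints. We show how far such an extension can go. Suppose that each constraint has $K$ squares and each variable occurs in at most $\Delta$ constraints. Unless $\p=\np$, the best ratio attainable in polynomial time is $\Theta(\min\{\Delta,\sqrt K+\ln\Delta\})$ for all fixed $K$ and $\Delta$. For $\Delta\ge K$ it equals $\sqrt K+\ln\Delta$, up to an additive error that is logarithmic in this quantity.
\end{abstract}

\section{Introduction}

In an alternating current system, the output of a generator has an active and a reactive component, and the apparent power of a group of generators is the Euclidean length of their total output. Limits and demands on apparent power are therefore sums of squares of linear functions. The resulting packing problem is the \emph{Complex-Demand Knapsack Problem} \citep{YuC13,ChauEK16}. Its covering counterpart, $\mCKP$, asks for a cheapest set of generators that meets one demand.

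\citet{ElbassioniKN19} gave a quasi-polynomial time approximation scheme for $\mCKP$. \citet{NguyenEKK23} improved it to a polynomial time approximation scheme (PTAS), by solving the non-convex relaxation and combining it with partial enumeration. They proposed two extensions: more than two squares, and more than one constraint. Several constraints arise when the contracted generators must meet a demand in each of many periods or scenarios, with outputs that vary from one to the next. We measure an instance by the number $K$ of squares per constraint and by its \emph{column sparsity} $\Delta$, the largest number of constraints that contain any one variable. For $K=2$, running the PTAS on each constraint separately gives the ratio $(1+\epsilon)\Delta$. We know of no better published bound for an unbounded number of constraints.

The case $K=1$ is that of linear covering programs, and it is well understood. The knapsack-cover inequalities of \citet{CarrFLP00} led to the ratio $O(\log\Delta)$ \citep{KolliopoulosY05}, and later to $\ln\Delta+O(\ln\ln\Delta)$ \citep{ChekuriQ19,ChenHS21}. The ratio $\ln\Delta-O(\ln\ln\Delta)$ is hard to achieve already for Set Cover \citep{Feige98,Trevisan01}. Much less is known about the role of $K$. Maximizing the Euclidean norm exactly over a zonotope was recently shown to be W[1]-hard in the dimension \citep{Das26,Dewasurendra26}, but this does not give an inapproximability factor that grows with $K$.

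We determine the joint dependence on both parameters, for non-negative coefficients. Write
\[
\Lambda:=\sqrt K+\ln\Delta .
\]
Our contributions are the following.

\begin{itemize}
\item We give a deterministic $(\Lambda+O(\ln 2\Lambda))$-approximation algorithm. It runs in polynomial time even when $K$ and $\Delta$ are part of the input. For two squares, it improves $(1+\epsilon)\Delta$ to $\ln\Delta+O(\ln\ln\Delta)$ as $\Delta$ grows.

\item Our main result is a matching lower bound. For all fixed $\Delta\ge K$, the ratio $\Lambda-O(\ln 2\Lambda)$ is $\np$-hard to achieve. Thus the loss due to the squares and the loss due to the constraints add up, each with coefficient one.

\item A second reduction handles $\Delta\le K$. Together with the other results, it shows that if $\p\ne\np$, then the best ratio is $\Theta(\min\{\Delta,\Lambda\})$ for all fixed $K$ and $\Delta$, and is $(1\pm o(1))\Lambda$ whenever $\Delta/\sqrt K\to\infty$.
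\end{itemize}

For large $K$ there are therefore three regimes. The best ratio grows linearly in $\Delta$ until $\Delta$ is about $\sqrt K$. It then stays of order $\sqrt K$ until $\Delta$ is about $e^{\sqrt K}$, and from there on it is of order $\ln\Delta$.

\paragraph*{Remark} The following picture explains the sum. A demand can be met by one large item, or by many small items that all point along the same axis. A solution that cannot align its small items spreads them over the $K$ axes, and needs $\sqrt K$ times as many. Suppose that an optimal solution meets a fraction $\theta$ of the demands in the first way and the others in the second way. An uncoordinated solution that is $\lambda$ times larger falls short with its small items as long as $(1-\theta)\lambda<\sqrt K$. Its large items miss a fraction $e^{-\theta\lambda}$ of the demands, which is too many to repair cheaply as long as $\theta\lambda<\ln\Delta$.

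\section{Problem Formulation and Notation}

We study the problem
\begin{align*}
(\mCKP(K,\Delta))\quad\min_{\bx\in\{0,1\}^n}\quad&\bc^\top\bx\\
\text{\em s.t.}\quad&\sum_{k=1}^K\Big(\sum_{i=1}^n p_{rik}\,x_i\Big)^2\ge C_r,\qquad\forall r\in[m].
\end{align*}
Here $C_r>0$ is rational, and $\bp_{ri}:=(p_{ri1},\dots,p_{riK})\in\QQ_+^K$ is the vector of item $i$ in constraint $r$. Each item belongs to at most $\Delta$ of the sets $I_r:=\{i:\bp_{ri}\ne\bo\}$. We assume, w.l.o.g., that the costs are positive integers and that the instance is feasible. The problem $\mCKP$ is the case $K=2$, $m=1$.

We identify solutions with sets $S\subseteq[n]$. The \emph{load} of $S$ in constraint $r$ is $\bp_r(S):=\sum_{i\in S}\bp_{ri}$. The set $S$ \emph{satisfies} $r$ if $\|\bp_r(S)\|^2\ge C_r$, and \emph{violates} $r$ otherwise. By non-negativity, adding items keeps a satisfied constraint satisfied.

\paragraph*{Approximation algorithms} An $\alpha$-approximation algorithm is a deterministic polynomial time algorithm that returns a feasible solution of cost at most $\alpha\cdot\opt$. For fixed $K$ and $\Delta$, let $\rho(K,\Delta)$ be the infimum of all $\alpha$ for which $\mCKP(K,\Delta)$ has one. It is non-decreasing in $\Delta$. The problem contains Minimum Knapsack, so hardness statements with $\alpha\le1$ hold trivially.

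\paragraph*{Notations} We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, $\be_1,\dots,\be_K$ for the standard basis of $\RR^K$, and $\bone$ for the all-ones vector. For numbers $w_i$ we put $w(T):=\sum_{i\in T}w_i$. Expectations over finite sets are uniform unless stated otherwise. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $K$ or $\Delta$.

\section{Approximation Algorithms for MinCKP$(K,\Delta)$}

This section proves the upper bounds.

\begin{theorem}\label{t-upper}
\leavevmode
\begin{itemize}
\item[(a)] There is a $(\Lambda+7\ln\Lambda+O(1))$-approximation algorithm for $\mCKP(K,\Delta)$, even if $K$ and $\Delta$ are part of the input.
\item[(b)] For every fixed $K$, there is a $2\Delta$-approximation algorithm.
\end{itemize}
\end{theorem}

For part (a) we follow the scheme used in the linear case \citep{CarrFLP00,ChekuriQ19}: solve a strengthened linear program, take the large coordinates, round the others, and repair the violated constraints. The non-convex relaxation is not used. What we need is a substitute for the knapsack-cover inequalities, and a tail bound in which $\sqrt K$ enters additively. As with the intersection cuts of \citet{Balas71}, our inequalities are valid because the loads that violate a constraint form a convex set.

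Let $H\subseteq[n]$ violate constraint $r$, and put $R:=C_r-\|\bp_r(H)\|^2>0$. For $i\in I_r\setminus H$ define
\[
g_i:=\frac{2\,\bp_r(H)^\top\bp_{ri}}{R},\qquad
s_i:=\frac{\|\bp_{ri}\|}{\sqrt R},\qquad
w^{r,H}_i:=\min\Big\{1,\frac{\lceil n(g_i+s_i)\rceil}{n}\Big\}.
\]
Since $g_i$ and $s_i^2$ are rational, $w_i^{r,H}$ can be computed exactly in polynomial time. We omit the superscripts when they are clear. The inequality associated with $(r,H)$ is
\begin{equation}\label{e-cut}
\sum_{i\in I_r\setminus H}w_i^{r,H}x_i\ge1 .
\end{equation}

\begin{lemma}\label{l-cut}
Every feasible binary solution satisfies \eqref{e-cut}. Moreover, if $T\subseteq I_r\setminus H$ and $H\cup T$ violates $r$, then
\[
\sum_{i\in T}w_i\le\sqrt K+2\qquad\text{and}\qquad\sum_{i\in T}w_i^2\le6 .
\]
\end{lemma}

\begin{proof}
For $T\subseteq I_r\setminus H$, expanding the square shows that $H\cup T$ satisfies $r$ if and only if
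\begin{equation}\label{e-res}
g(T)+\|\bp_r(T)\|^2/R\ge1 .
\end{equation}
If $S$ is feasible, then \eqref{e-res} holds for $T=(S\cap I_r)\setminus H$. The triangle inequality gives $g(T)+s(T)^2\ge1$, and hence $g(T)+s(T)\ge1$. Rounding the terms up and capping them at $1$ preserves this inequality, which proves \eqref{e-cut}.

Now suppose that \eqref{e-res} fails. Then $g(T)<1$ and $\|\bp_r(T)\|<\sqrt R$. The vectors are non-negative, so
\[
s(T)\le\frac{\sum_{i\in T}\|\bp_{ri}\|_1}{\sqrt R}=\frac{\|\bp_r(T)\|_1}{\sqrt R}\le\sqrt K .
\]
Thus $w(T)\le g(T)+s(T)+|T|/n\le\sqrt K+2$. Non-negativity also gives $\sum_{i\in T}s_i^2\le\|\bp_r(T)\|^2/R$, and $\sum_{i\in T}g_i^2\le g(T)$ because $g(T)<1$. Therefore $\sum_{i\in T}w_i^2\le3\sum_{i\in T}(g_i^2+s_i^2+n^{-2})\le6$.
\end{proof}

In the rest of this section, $\lambda$ is the least integer with $\lambda\ge2$ and
\begin{equation}\label{e-lambda}
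\lambda\ge\Lambda+7\ln\lambda+6 .
\end{equation}
Then $\lambda=\Lambda+7\ln\Lambda+O(1)$. (Any larger integer also satisfies \eqref{e-lambda}, so it suffices to compute $\lambda$ up to an additive constant.) For $\bx\in[0,1]^n$ let $H(\bx):=\{i:x_i\ge1/\lambda\}$. Call $\bx$ \emph{admissible} if it satisfies \eqref{e-cut} for $H=H(\bx)$ and every $r$ that $H(\bx)$ violates.

\begin{lemma}\label{l-lp}
An admissible $\bx$ with $\bc^\top\bx\le\opt$ can be found in polynomial time.
\end{lemma}

\begin{proof}
We use the argument of \citet{CarrFLP00}. For an integer $B$, let $P_B$ consist of the points of $[0,1]^n$ that satisfy $\bc^\top\bx\le B$ and all inequalities \eqref{e-cut}. Each of these inequalities has polynomial encoding length. Run the ellipsoid method \citep{GLS88} on $P_B$. At each query point $\bx$, check the box, the cost bound and admissibility. If a check fails, it supplies a separating inequality. Otherwise stop and report $\bx$.

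In polynomial time we either obtain an admissible point of cost at most $B$, or learn that $P_B$ is empty. By Lemma~\ref{l-cut}, the latter implies $B<\opt$. Binary search over $\{-1,\dots,c([n])\}$ finds a $B$ for which the procedure succeeds while it fails for $B-1$. Then $B\le\opt$.
\end{proof}

Fix such an $\bx$. Let $H=H(\bx)$, and let $\mathcal R$ be the set of constraints that $H$ violates. Choose an integer $M$ between $\lambda^6e^{\sqrt K+2}$ and $\lambda^6e^{\sqrt K+3}$. For $r\in\mathcal R$ and $T\subseteq[n]\setminus H$, define
\[
\Phi_r(T):=M\prod_{i\in T\cap I_r}\big(1-(1-1/\lambda)\,w_i^{r,H}\big).
\]
Let $\mathcal T$ be the random set that contains each $i\notin H$ independently with probability $\lambda x_i$.

\begin{lemma}\label{l-tail}
Let $r\in\mathcal R$. If $H\cup T$ violates $r$, then $\Phi_r(T)\ge1$. Moreover, $\EE\,\Phi_r(\mathcal T)\le1/(7\lambda\Delta)$.
\end{lemma}

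\begin{proof}
Put $\theta=1-1/\lambda$. For $w\in[0,1]$ we have
\[
-\ln(1-\theta w)=\sum_{j\ge1}\frac{(\theta w)^j}{j}\le w+w^2\sum_{j\ge1}\frac{\theta^j}{j}=w+w^2\ln\lambda .
\]
If $H\cup T$ violates $r$, then Lemma~\ref{l-cut} shows that the product in $\Phi_r(T)$ is at least $e^{-\sqrt K-2}\lambda^{-6}\ge1/M$. For the second claim, independence, \eqref{e-cut} and \eqref{e-lambda} give
\[
\EE\,\Phi_r(\mathcal T)=M\prod_{i\in I_r\setminus H}\big(1-(\lambda-1)w_ix_i\big)\le Me^{1-\lambda}\le\lambda^6e^{\sqrt K+4-\lambda}\le\frac{e^{-2}}{\lambda\Delta}.\qedhere
\]
\end{proof}

\begin{algorithm}[!htb]
\caption{\textsc{Approx.\ Algorithm for $\mCKP(K,\Delta)$}}\label{alg}
\begin{algorithmic}[1]
\Require A feasible instance of $\mCKP(K,\Delta)$
\Ensure A feasible set of cost at most $(\lambda+1)\opt$
\State Find $\bx$ by Lemma~\ref{l-lp}, and compute $H$ and $\mathcal R$
\For{$r\in\mathcal R$}
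\State $\gamma_r\gets\sum_{i\in I_r\setminus H}c_ix_i$
\State Find $A_r\subseteq I_r\setminus H$ with $c(A_r)+2\lambda\gamma_r\Phi_r(A_r)<2\lambda\gamma_r$\label{s-repair}
\EndFor
\State Find $T\subseteq[n]\setminus H$ with $c(T)+\sum_{r\in\mathcal R}2\lambda\gamma_r\Phi_r(T)\le\lambda\sum_{i\notin H}c_ix_i+\bc^\top\bx$\label{s-round}
\State \Return the union of $H$, $T$, and the sets $A_r$ for all $r$ that $H\cup T$ violates
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t-upper}]
(a) Consider Algorithm~\ref{alg}. We have $\gamma_r>0$ by \eqref{e-cut}, and $\sum_r\gamma_r\le\Delta\,\bc^\top\bx$ by sparsity. By Lemma~\ref{l-tail}, the inequality in Step~\ref{s-repair} holds in expectation for $A_r=\mathcal T\cap I_r$, and the one in Step~\ref{s-round} holds in expectation for $T=\mathcal T$. The conditional expectations of $\Phi_r$ are explicit products. Hence both steps can be carried out deterministically, by deciding one item at a time without increasing the conditional expectation.

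Step~\ref{s-repair} ensures that $c(A_r)\le2\lambda\gamma_r$ and $\Phi_r(A_r)<1$. So $H\cup A_r$ satisfies $r$, and the output is feasible. The set $A_r$ is used only if $\Phi_r(T)\ge1$. Since $c(H)\le\lambda\sum_{i\in H}c_ix_i$, Step~\ref{s-round} bounds the total cost by $(\lambda+1)\bc^\top\bx\le(\lambda+1)\opt$.

(b) We treat each constraint separately, enumerating directions as in convex combinatorial optimization \citep{OnnR04}. Let $S_r$ be a cheapest set that satisfies $r$, and let $\by=\bp_r(S_r)$. Guess the largest cost in $S_r$ and discard all costlier items. Sort the others by non-increasing $\by^\top\bp_{ri}/c_i$, breaking ties by index. The shortest prefix $P$ with $c(P)\ge c(S_r)$ has $c(P)\le2c(S_r)$. By the choice of the order, $\by^\top\bp_r(P)\ge\by^\top\bp_r(S_r)=\|\by\|^2$. Hence $\|\bp_r(P)\|\ge\|\by\|$, and $P$ satisfies $r$.

The order depends only on the face that contains $\by$ in an arrangement of $O(n^2)$ hyperplanes in $\RR^K$. These faces can be listed in time $n^{O(K)}$ \citep{EOS86}. So we can try all guesses, orders and prefixes, and keep the cheapest prefix that satisfies $r$. If $S^*$ is optimal for the whole instance, then the union of the kept prefixes costs at most $2\sum_rc(S_r)\le2\sum_rc(S^*\cap I_r)\le2\Delta\cdot\opt$.
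\end{proof}

\section{Lower Bounds for MinCKP$(K,\Delta)$}

We now turn to the main result.

\begin{theorem}\label{t-lower}
There is an absolute constant $\beta>0$ such that, for all fixed integers $K,\Delta\ge1$ and unless $\p=\np$, the problem $\mCKP(K,\Delta)$ has no $\alpha$-approximation algorithm in either of the following cases:
\begin{itemize}
\item[(a)] $\Delta\ge K$ and $\alpha=\Lambda-\beta\ln(2\Lambda)$;
\item[(b)] $\Delta\le K$, $K\ge2$, and $\displaystyle\alpha=\Big(\frac1{\sqrt K}+\frac{\beta\ln K}{\Delta\ln(eK/\Delta)}\Big)^{-1}$.
\end{itemize}
Whenever $\alpha>1$, this holds even if all costs equal $1$.
\end{theorem}

We use two reductions. Both start from the game behind Feige's hardness proof for Set Cover, and both rely on one property of that game, which we establish first.

\subsection*{The repeated clause--variable game}

Consider a 3CNF formula in which every clause has three distinct variables and every variable occurs in exactly five clauses. For $t\ge1$, the game $G_t$ is defined as follows. Let $U$ be the set of $t$-tuples of clauses, and $V$ the set of $t$-tuples of variables. Join $u\in U$ to $v\in V$ if, in each coordinate, the variable of $v$ occurs in the clause of $u$. The degrees are $3^t$ in $U$ and $5^t$ in $V$.

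A label of $u$ consists of one satisfying assignment for each of its $t$ clauses. These labels form a set $\Sigma_u$ of size $7^t$. The labels of $v$ are the elements of $\Gamma:=\{0,1\}^t$. For an edge $uv$, the map $\pi_{uv}:\Sigma_u\to\Gamma$ reads off, in each coordinate, the value of the variable of $v$. This map is onto. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$.

The only hardness result that we use is the following combination of the PCP theorem, Feige's Proposition~2.1.2, and the parallel repetition theorem.

\begin{theorem}[\citealp{ALMSS98,Feige98,Raz98}]\label{t-pcp}
There are a constant $\kappa\in(0,1]$ and a polynomial time map from 3CNF formulas $\psi$ to formulas of the above form, such that for every $t\ge1$ the following holds. If $\psi$ is satisfiable, then some labeling satisfies all edges of $G_t$. Otherwise, no labeling satisfies more than a fraction $2^{-\kappa t}$ of them.
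\end{theorem}

\paragraph*{Stars} Let $2\le D\le5^t$. Identify the neighbors of each $v\in V$ with the field of $5^t$ elements, and fix distinct field elements $\zeta_1,\dots,\zeta_D$. A \emph{star} is a triple $\sigma=(v,\eta,\eta')$, where $v\in V$ and $\eta,\eta'$ are field elements. Its center is $v$, and its $j$-th leaf is $u_j=\eta+\eta'\zeta_j$ for $j\in[D]$. Leaves may coincide. In a uniformly random star, each $u_jv$ is a uniformly random edge, and the leaves are pairwise independent given $v$. Each $u\in U$ is a leaf of at most $3^t\cdot25^t=75^t$ stars.

\paragraph*{Weightings} A \emph{weighting} assigns a number $f(u,a)\in[0,1]$ to each $u\in U$ and $a\in\Sigma_u$. Put $f_u:=\sum_af(u,a)$, and call $\EE_uf_u$ the \emph{mass} of $f$. For a star $\sigma$, an index $j\in[D]$ and $b\in\Gamma$, define
\[
n_{jb}:=\sum_{a:\ \pi_{u_jv}(a)=b}f(u_j,a),\qquad n_b:=\sum_jn_{jb},\qquad N:=\sum_bn_b .
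\]
Thus $\EE_\sigma N$ is $D$ times the mass. Given a parameter $Q$, call the star \emph{spread} if
\begin{equation}\label{e-spread}
\sum_{j\ne j'}\sum_bn_{jb}\,n_{j'b}<1\qquad\text{and}\qquad\sum_bn_b^2\le\frac{D^2}Q .
\end{equation}
The first condition says that different leaves hardly agree. It is the usual requirement in reductions to Set Cover \citep{Feige98,Moshkovitz15}. The second is needed because of the squares: without it, a single leaf could imitate agreement by choosing many labels with the same projection. We exclude this using the fact that distant labels rarely have the same projection, an idea that goes back to \citet{Hastad01}. All parameters must stay polynomial in $Q$, because they enter the column sparsity.

\begin{lemma}\label{l-spread}
For every integer $Q\ge2$ one can compute integers $t=O(\log Q)$ and $D$, with $Q\le D\le5^t$, such that the following holds. If $\psi$ is unsatisfiable, then for every weighting of mass at most $Q$, at least a fraction $1-1/Q$ of the stars are spread.
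\end{lemma}

\begin{proof}
Fix an integer constant $A\ge1$ with $2^{\kappa A}\ge(30A)^5$. Let $h$ be the least integer with $(3/2)^h\ge36Q^5$, and put
\[
t=Ah,\qquad B=(20A)^h,\qquad D=12Q^3B,\qquad F=3Q^2D .
\]
Then $D\le(30A)^h\le5^t$, and
\begin{equation}\label{e-par}
27Q^5D^4\le(30A)^{5h}\le2^{\kappa t}.
\end{equation}
Call $u$ \emph{light} if $f_u\le F$. We bound the probabilities of three bad events for a random star.

\smallskip\noindent\emph{Some leaf is not light.} By Markov's inequality, this has probability at most $DQ/F=1/(3Q)$.

\smallskip\noindent\emph{All leaves are light, and the first condition in \eqref{e-spread} fails.} Define a \emph{draw} for a light vertex $u$ to return each label $a$ with probability $f(u,a)/F$, and an arbitrary label with the remaining probability. A draw for any other vertex of $U$ is arbitrary. Label each $u$ by a draw. Label each $v$ by the projection of a fresh draw for a uniformly random neighbor. For $j\ne j'$, pairwise independence of the leaves shows that the expected fraction of satisfied edges is at least
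\[
F^{-2}\ \EE_\sigma\Big[\mathbf 1\{u_j,u_{j'}\text{ are light}\}\sum_bn_{jb}\,n_{j'b}\Big].
\]
By Theorem~\ref{t-pcp}, this is at most $2^{-\kappa t}$. Sum over $j\ne j'$ and apply Markov's inequality. The event has probability at most $D^2F^2\,2^{-\kappa t}$, which is at most $1/(3Q)$ by \eqref{e-par}.

\smallskip\noindent\emph{All leaves are light, and $\sum_{j,b}n_{jb}^2>D^2/(2Q)$.} Fix $u$ and $a\in\Sigma_u$. The number of labels that differ from $a$ in at most $h$ of the $t$ coordinates is at most $\binom th7^h\le(7eA)^h\le B$. Let $a'$ be any other label, and let $v$ be a random neighbor of $u$. Each coordinate in which $a$ and $a'$ differ separates their projections with probability at least $1/3$, independently of the other coordinates. So $\pi_{uv}(a)=\pi_{uv}(a')$ with probability at most $(2/3)^h$. As $f\le1$, we get for every light $u$ that
\[
\EE_\sigma\Big[\sum_bn_{jb}^2\ \Big|\ u_j=u\Big]=\sum_{a,a'}f(u,a)f(u,a')\Pr_v[\pi_{uv}(a)=\pi_{uv}(a')]\le f_u\big(B+(2/3)^hF\big).
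\]
Average over $u$, sum over $j$, and apply Markov's inequality. The event has probability at most
\[
\frac{2Q}{D^2}\cdot DQ\big(B+(2/3)^hF\big)=\frac{2Q^2B}{D}+6Q^4(2/3)^h\le\frac1{3Q}.
\]

If none of the three events occurs, then the first condition in \eqref{e-spread} holds, and $\sum_bn_b^2\le1+D^2/(2Q)\le D^2/Q$.
\end{proof}

\subsection*{A reduction for large $\Delta$}

The next lemma makes the remark in the introduction precise. Its gadget takes the place of the partition systems of \citet{LundY94} and \citet{Feige98}. As in \citet{Trevisan01}, the gadget has constant size when the target ratio is constant.

\begin{lemma}\label{l-dense}
There is an absolute constant $\beta_1>0$ with the following property. Let $K\ge1$ and $\lambda\ge\max\{2,\sqrt K\}$ be integers. From a 3CNF formula $\psi$ one can construct, deterministically and in time $|\psi|^{O(\log\lambda)}\,2^{\lambda^{O(1)}}$, a number $\tau$ and a feasible unit-cost instance with $K$ squares per constraint, such that:
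\begin{itemize}
\item[(i)] the column sparsity is at most $\lambda^{\beta_1}e^{\lambda-\sqrt K}$, and there are at most $|\psi|^{O(\log\lambda)}e^{\lambda-\sqrt K}$ constraints;
\item[(ii)] $\opt\le\tau$ if $\psi$ is satisfiable, and $\opt>\lambda\tau$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mu=\lambda+1$ and $Q=2\mu$, and take $t$ and $D$ from Lemma~\ref{l-spread}. Note that $D\ge Q\ge2\sqrt K$, and that $D$ and $75^t$ are $\lambda^{O(1)}$.

\smallskip\noindent\emph{The gadget.} A \emph{coloring} is a map $\omega:\Gamma\to[K]\cup\{*_1,\dots,*_D\}$, where the $*_j$ are new symbols. For $j\in[D]$, associate a vector with each color by
\[
\bq_j(k)=\be_k\ \ (k\in[K]),\qquad\bq_j(*_j)=D\,\be_1,\qquad\bq_j(*_{j'})=\bo\ \ (j'\ne j).
\]
A \emph{pattern} is an array $(n_{jb})_{j\in[D],\,b\in\Gamma}$ of non-negative integers that satisfies \eqref{e-spread} and has total $N\le\mu D$. A coloring $\omega$ \emph{defeats} the pattern if the vector
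\begin{equation}\label{e-load}
\bz=\sum_{j,b}n_{jb}\,\bq_j(\omega(b))
\end{equation}
has norm less than $D$. We construct a small family $\Omega$ of colorings such that every pattern is defeated by some member.

Define $\theta\in(0,1]$ by $\mu(1-\theta)=\max\{0,\sqrt K-2\}$. Then $\theta\mu\le\lambda-\sqrt K+3$. Color the elements of $\Gamma$ independently, using each $*_j$ with probability $\theta/D$ and each $k\in[K]$ with probability $(1-\theta)/K$.

Fix a pattern. By integrality and the first condition in \eqref{e-spread}, each $b$ with $n_b>0$ has a unique index $j(b)$ with $n_{j(b)b}>0$. There are at most $\mu D$ such $b$. Let $\mathcal E$ be the event that $\omega(b)\ne *_{j(b)}$ for all of them. Since $1-y\ge e^{-y-y^2}$ for $y\in[0,1/2]$,
\[
\Pr[\mathcal E]\ge(1-\theta/D)^{\mu D}\ge e^{-\theta\mu-\mu/D}\ge e^{\sqrt K-\lambda-4}.
\]
Condition on $\mathcal E$. Then $\bz$ is a sum of independent vectors, one for each $b$ with $n_b>0$. The vector of $b$ equals $n_b\be_k$ with probability $\frac{1-\theta}{K(1-\theta/D)}$ for each $k$, and is zero otherwise. Hence
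\[
\frac{\|\EE[\bz\mid\mathcal E]\|}{D}=\frac{N(1-\theta)}{D\sqrt K(1-\theta/D)}\le\frac{\max\{0,\sqrt K-2\}}{\sqrt K(1-1/D)}\le1-\frac1{\sqrt K}\le1-\frac2Q .
\]
The second inequality is trivial for $K\le4$, and for $K>4$ it follows from $\sqrt K(1-1/D)\ge\sqrt K-1$. By independence and the second condition in \eqref{e-spread},
\[
\EE\big[\|\bz\|^2\mid\mathcal E\big]\le\|\EE[\bz\mid\mathcal E]\|^2+\sum_bn_b^2\le\Big(1-\frac1Q\Big)D^2 .
\]
By Markov's inequality, $\|\bz\|<D$ with conditional probability at least $1/Q$. So the random coloring defeats the pattern with probability at least $\delta:=e^{\sqrt K-\lambda-4}/Q$.

It follows that for any set of patterns, some coloring defeats at least a fraction $\delta$ of them. Build $\Omega$ greedily, each time adding a coloring that defeats the most remaining patterns. There are at most $(D2^t+1)^{\mu D}$ patterns, so
\[
|\Omega|\le1+\delta^{-1}\mu D\ln(D2^t+1)=\lambda^{O(1)}e^{\lambda-\sqrt K}.
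\]
There are $(K+D)^{2^t}$ colorings, so exhaustive search finds $\Omega$ in time $2^{\lambda^{O(1)}}$.

\smallskip\noindent\emph{The instance.} The items are the pairs $(u,a)$ with $u\in U$ and $a\in\Sigma_u$, and $\tau=|U|$. There is one constraint $r=(\sigma,\omega)$ for each star $\sigma$ and each $\omega\in\Omega$. If $\sigma$ has center $v$ and leaves $u_1,\dots,u_D$, then
\[
\bp_{r,(u,a)}=\sum_{j:\ u_j=u}\bq_j\big(\omega(\pi_{uv}(a))\big),\qquad C_r=D^2 .
\]
There are $25^t|V||\Omega|$ constraints, and each item occurs in at most $75^t|\Omega|$ of them. This proves (i). If we view a set of items as a weighting with values in $\{0,1\}$, then its load in $(\sigma,\omega)$ is exactly the vector \eqref{e-load}.

\smallskip\noindent\emph{Completeness.} For each $b$, the vector $\sum_j\bq_j(\omega(b))$ has the form $D\be_k$. So a set of items satisfies $(\sigma,\omega)$ whenever some $b$ has $n_{jb}\ge1$ for all $j$. This holds for the set of all items, because the projections are onto. If $\psi$ is satisfiable, it also holds for the $\tau$ items given by a labeling that satisfies all edges, with $b$ the label of the center.

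\smallskip\noindent\emph{Soundness.} Let $\psi$ be unsatisfiable, and let $S$ be a set of at most $\lambda\tau$ items. Its weighting has mass at most $\lambda\le Q$. By Markov's inequality, at most a fraction $\lambda/\mu=1-2/Q$ of the stars have $N>\mu D$. By Lemma~\ref{l-spread}, some star $\sigma$ is therefore spread and has $N\le\mu D$. Its array $(n_{jb})$ is a pattern, so some $\omega\in\Omega$ defeats it. Then $S$ violates $(\sigma,\omega)$.
\end{proof}

\subsection*{A reduction for small $\Delta$}

In Lemma~\ref{l-dense}, the sparsity bound is a large power of $K$ even when $\lambda=\lceil\sqrt K\rceil$. To go down to $\Delta$ near $\sqrt K$ and below, we replace each vertex of $U$ by clones that each see only $\Delta$ constraints. Sampling is a standard way to reduce degrees \citep{Trevisan01}. The difficulty here is that a solution chooses the labels of a clone after seeing its sample. We bound this advantage by an exponential moment estimate in the style of \citet{Bennett62}.

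\begin{lemma}\label{l-sparse}
There is an absolute constant $\beta_2>0$ with the following property. Fix integers $K\ge2$ and $1\le\Delta\le K$, put
\[
\xi:=\ln(eK/\Delta),\qquad\lambda:=\Big(\frac1{\sqrt K}+\frac{\beta_2\ln K}{\xi\Delta}\Big)^{-1},
\]
and suppose that $\lambda\ge1$. From a 3CNF formula $\psi$ one can construct, in deterministic polynomial time, a number $\tau$ and a feasible unit-cost instance of $\mCKP(K,\Delta)$ such that $\opt\le\tau$ if $\psi$ is satisfiable, and $\opt>\lambda\tau$ otherwise.
\end{lemma}

\begin{proof}
Put $Q=K^4$, and take $t=O(\log K)$ and $D$ from Lemma~\ref{l-spread}.

\smallskip\noindent\emph{The instance.} There is one constraint $r=(\sigma,\omega)$ for each star $\sigma$ and each map $\omega:\Gamma\to[K]$. Let $m$ be their number. A \emph{link} of $r$ is a pair $\ell=(r,j)$ with $j\in[D]$, and it is \emph{attached} to the leaf $u_j$ of $\sigma$. For $a\in\Sigma_{u_j}$ put $k(\ell,a):=\omega(\pi_{u_jv}(a))$, where $v$ is the center of $\sigma$. Let $L_u$ be the set of links attached to $u$. Each leaf of a random star is uniform in $U$, so all the sets $L_u$ have the same size, say $d$.

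A \emph{clone} of $u$ is a tuple $(\ell_1,\dots,\ell_\Delta)\in L_u^\Delta$. Let $\tau=|U|d^\Delta$ be the total number of clones. An item is a pair $i=((\ell_1,\dots,\ell_\Delta),a)$ consisting of a clone of some $u$ and a label $a\in\Sigma_u$. Its vector in constraint $r$ is
\[
\bp_{ri}=\sum_{s:\ \ell_s\text{ is a link of }r}\be_{k(\ell_s,a)} .
\]
Thus each item occurs in at most $\Delta$ constraints. Among the $\tau\Delta$ entries of all clones, exactly $M:=D\Delta d^{\Delta-1}$ are links of any given constraint, so $mM=\tau\Delta$. Set $C_r=M^2$. Since $K$ and $\Delta$ are fixed, the construction takes polynomial time.

\smallskip\noindent\emph{Completeness.} Given a labeling that satisfies all edges, select for each clone of each $u$ the label of $u$. The load of these $\tau$ items in $(\sigma,\omega)$ is $M\be_{\omega(b)}$, where $b$ is the label of the center of $\sigma$. So they form a feasible solution. For any $\psi$, the projections are onto, so the set of all items has load at least $M\be_{\omega(b)}$ for every $b$. Hence the instance is always feasible.

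\smallskip\noindent\emph{Soundness.} Let $\psi$ be unsatisfiable, and suppose that $S$ is feasible with $|S|\le\lambda\tau$. Let $f(u,a)$ be the fraction of the clones of $u$ for which $S$ selects the label $a$. This is a weighting of mass at most $\lambda\le\sqrt K\le Q$.

For a constraint $r$ whose star is spread, let $\by_r:=\bp_r(S)/\|\bp_r(S)\|$. For every other constraint, let $\by_r:=\bo$. For a link $\ell$ of $r$, let $Y(\ell,a)\in[0,1]$ be coordinate $k(\ell,a)$ of $\by_r$. Define the \emph{score} of the item $i=((\ell_1,\dots,\ell_\Delta),a)$ by
\[
X_i:=\sum_r\by_r^\top\bp_{ri}=\sum_{s=1}^\Delta Y(\ell_s,a)\le\Delta .
\]
Feasibility of $S$ and Lemma~\ref{l-spread} give
\begin{equation}\label{e-score}
\sum_{i\in S}X_i=\sum_r\by_r^\top\bp_r(S)\ge\Big(1-\frac1Q\Big)mM=\Big(1-\frac1Q\Big)\tau\Delta .
\end{equation}
We now bound the total score from above, in two steps.

\smallskip\noindent\emph{Step 1: average links.} For $q\in\{1,2\}$ put $\overline Y_q(u,a):=\EE_{\ell\in L_u}[Y(\ell,a)^q]$. A random link attached to a random $u$ is a uniformly random link. Therefore
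\begin{equation}\label{e-avg}
\EE_u\sum_af(u,a)\,\overline Y_q(u,a)=\EE_r\sum_{k=1}^Ky_{rk}^q\,z_{rk},\qquad\text{where }\ \bz_r:=\frac1D\sum_bn_b\,\be_{\omega(b)}
\end{equation}
and the numbers $n_b$ are those of the star of $r=(\sigma,\omega)$. Write $\bz_r=\frac N{DK}\bone+\bd_r$. The numbers $n_b$ do not depend on $\omega$. So for a fixed spread star and a uniformly random $\omega$, the vector $\bd_r$ is a sum of independent vectors of mean zero, and
\[
\EE_\omega\|\bd_r\|^2\le D^{-2}\sum_bn_b^2\le K^{-4}.
\]
In particular $\EE_\omega\|\bd_r\|\le K^{-2}$. For every non-negative unit vector $\by$, even one that depends on $\omega$, the Cauchy--Schwarz inequality gives
\[
\sum_ky_kz_{rk}\le\frac N{D\sqrt K}+\|\bd_r\|,\qquad\sum_ky_k^2z_{rk}\le\frac N{DK}+\|\bd_r\| .
\]
Stars that are not spread contribute zero to \eqref{e-avg}, and $\EE_\sigma N\le\lambda D$. Using $\lambda\ge1$, we obtain
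\begin{equation}\label{e-mom}
\EE_u\sum_af(u,a)\,\overline Y_1(u,a)\le\frac\lambda{\sqrt K}+\frac1{K^2},\qquad\EE_u\sum_af(u,a)\,\overline Y_2(u,a)\le\frac{2\lambda}K .
\end{equation}

\smallskip\noindent\emph{Step 2: individual clones.} Fix $(u,a)$, and let $i$ consist of a uniformly random clone of $u$ and the label $a$. The vectors $\by_r$ are fixed, so $X_i$ is a sum of $\Delta$ independent copies of $Y(\ell,a)$. The power series of the exponential gives $e^{\xi y}\le1+\xi y+e^\xi y^2$ for $y\in[0,1]$. As $\Delta e^\xi=eK$,
\[
\EE\,e^{\xi X_i}\le\exp\big(\xi\Delta\,\overline Y_1(u,a)+eK\,\overline Y_2(u,a)\big).
\]
By Markov's inequality, the bound
\begin{equation}\label{e-typ}
X_i\le\Delta\,\overline Y_1(u,a)+\frac{eK\,\overline Y_2(u,a)+\ln(7^tQ)}{\xi}
\end{equation}
fails for at most a fraction $1/(7^tQ)$ of the clones of $u$. There are $7^t\tau$ items in all, so at most $\tau/Q$ of them fail \eqref{e-typ}. Their total score is at most $\tau\Delta/Q$.

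\smallskip
Sum \eqref{e-typ} over the other items of $S$, and divide by $\tau\Delta$. With \eqref{e-score} and \eqref{e-mom}, this yields
\[
1-\frac1Q\le\frac\lambda{\sqrt K}+\frac1{K^2}+\lambda\cdot\frac{2e+\ln(7^tQ)}{\xi\Delta}+\frac1Q .
\]
We have $\xi\Delta=\Delta(1+\ln(K/\Delta))\le K$, and hence $2/Q+1/K^2\le1/K\le\lambda/(\xi\Delta)$. Therefore
\[
1\le\lambda\Big(\frac1{\sqrt K}+\frac{1+2e+\ln(7^tQ)}{\xi\Delta}\Big).
\]
Since $t=O(\log K)$ and $Q=K^4$, an absolute constant $\beta_2$ satisfies $1+2e+\ln(7^tQ)<\beta_2\ln K$ for all $K\ge2$. With this constant the right-hand side is less than $1$, a contradiction.
\end{proof}

\subsection*{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{t-lower}]
Let $\beta=\beta_1+2\beta_2+3$, and assume that $\alpha>1$. Part (b) follows from Lemma~\ref{l-sparse}.

For part (a), put $\lambda=\lfloor\Lambda-\beta_1\ln(2\Lambda)\rfloor$, and note that $\lambda\ge\alpha$. If $\lambda\ge\max\{2,\sqrt K\}$, apply Lemma~\ref{l-dense}. It runs in polynomial time because $\lambda$ is a constant, and the column sparsity of its instance is at most
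\[
\lambda^{\beta_1}e^{\lambda-\sqrt K}\le\lambda^{\beta_1}(2\Lambda)^{-\beta_1}\Delta\le\Delta .
\]
Otherwise $\lambda<\sqrt K+1$, which gives $\ln\Delta<\beta_1\ln(2\Lambda)+2$. Since $\ln K\le2\ln(2\Lambda)$ and $3\ln(2\Lambda)>2$, it follows that $\alpha\le\sqrt K-\beta_2\ln K$. In particular $K\ge2$. Now apply Lemma~\ref{l-sparse} with column sparsity $K\le\Delta$. Its gap is
\[
\frac{\sqrt K}{1+\beta_2\ln K/\sqrt K}\ge\sqrt K-\beta_2\ln K\ge\alpha .\qedhere
\]
\end{proof}

\begin{corollary}\label{c-rho}
Assume that $\p\ne\np$. Then:
\begin{itemize}
\item[(i)] $|\rho(K,\Delta)-\Lambda|=O(\ln 2\Lambda)$ whenever $\Delta\ge K$;
\item[(ii)] $\rho(K,\Delta)=\Theta(\min\{\Delta,\Lambda\})$ for all $K,\Delta\ge1$;
\item[(iii)] $\rho(K,\Delta)/\Lambda\to1$ as $\Delta/\sqrt K\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Note that $\rho\ge1$, and that $\Lambda\to\infty$ in (iii). The upper bounds follow from Theorem~\ref{t-upper}. For $\Delta\ge K$, the lower bounds follow from Theorem~\ref{t-lower}(a).

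Let $\Delta<K$, so that $\Lambda\le\sqrt K+\ln K\le2\sqrt K$. Apply Theorem~\ref{t-lower}(b) with column sparsity $\Delta'=\min\{\Delta,\lfloor K^{3/4}\rfloor\}$. Then $\ln(eK/\Delta')\ge\frac14\ln K$, and hence
\[
\rho(K,\Delta)\ge\Big(\frac1{\sqrt K}+\frac{4\beta}{\Delta'}\Big)^{-1}.
\]
This is $\Omega(\min\{\Delta,\sqrt K\})$, which proves (ii). If $\Delta/\sqrt K\to\infty$ with $\Delta<K$, then $K\to\infty$ and $\Delta'/\sqrt K\to\infty$. Both the bound and $\Lambda$ are then $(1+o(1))\sqrt K$, which proves (iii).
\end{proof}

Since one may always take $\Delta=m$, Theorem~\ref{t-upper}(a) also gives the ratio $(1+o(1))(\sqrt K+\ln m)$ as $m\to\infty$. Under a stronger complexity assumption, this is optimal when $K$ is at most polylogarithmic in $m$. That range includes both sides of the point $K=\ln^2m$, where the two terms are equal.

\begin{corollary}\label{c-m}
Fix $\epsilon\in(0,1)$ and a polynomial time computable function $K(m)\ge1$ with integer values bounded by a polynomial in $\log m$. Unless $\np$ has deterministic quasi-polynomial time algorithms, there is no $(\sqrt{K(m)}+(1-\epsilon)\ln m)$-approximation algorithm for the instances with $m$ constraints and $K(m)$ squares per constraint, where $m$ is part of the input.
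\end{corollary}

\begin{proof}
Given $\psi$, let $m=2^{\lceil\log_2|\psi|\rceil^2}$ and $K=K(m)$. Choose an integer $\lambda$ that exceeds $\sqrt K+(1-\epsilon)\ln m$ by at most $2$. Then $\lambda$ is polylogarithmic in $|\psi|$, so Lemma~\ref{l-dense} runs in quasi-polynomial time. It produces at most $|\psi|^{O(\log\lambda)}m^{1-\epsilon}$ constraints, which is at most $m$ for large $|\psi|$. Duplicate constraints until there are exactly $m$. An algorithm with the stated ratio would then decide whether $\psi$ is satisfiable.
\end{proof}

\section{Conclusion}

Assuming $\p\ne\np$, we have determined the approximability of covering with many non-negative sum-of-squares constraints. The bounds agree up to a constant factor for all fixed $K$ and $\Delta$, and up to lower-order terms when $\Delta/\sqrt K\to\infty$. With two squares and large $\Delta$, the problem has the same threshold $\ln\Delta\pm O(\ln\ln\Delta)$ as Set Cover. With $K$ squares and $\Delta\ge K$, the threshold moves up by $\sqrt K$, apart from a logarithmic error.

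Some questions are not settled here. For $\Delta=O(\sqrt K)$ we do not determine the leading constant; in particular, our lower bounds do not exclude an approximation scheme for a single constraint with a fixed number of squares. We also do not know whether Corollary~\ref{c-m} holds under $\p\ne\np$ alone. Finally, the vector of an item in our reductions changes from one constraint to the next. Better ratios may be possible when each generator has one fixed output and only its availability varies.

\begin{thebibliography}{99}

\bibitem[{Arora et~al.(1998)}]{ALMSS98}
Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998.
Proof Verification and the Hardness of Approximation Problems.
\emph{J. ACM}, 45(3): 501--555.

\bibitem[{Balas(1971)}]{Balas71}
Balas, E. 1971.
Intersection Cuts---A New Type of Cutting Planes for Integer Programming.
\emph{Oper. Res.}, 19(1): 19--39.

\bibitem[{Bennett(1962)}]{Bennett62}
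Bennett, G. 1962.
Probability Inequalities for the Sum of Independent Random Variables.
\emph{J. Amer. Statist. Assoc.}, 57(297): 33--45.

\bibitem[{Carr et~al.(2000)}]{CarrFLP00}
Carr, R.~D.; Fleischer, L.~K.; Leung, V.~J.; and Phillips, C.~A. 2000.
Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems.
In \emph{Proc. SODA}, 106--115.

\bibitem[{Chau, Elbassioni, and Khonji(2016)}]{ChauEK16}
Chau, C.; Elbassioni, K.; and Khonji, M. 2016.
Truthful Mechanisms for Combinatorial Allocation of Electric Power in Alternating Current Electric Systems for Smart Grid.
\emph{ACM Trans. Economics and Comput.}, 5(1): 7:1--7:29.

\bibitem[{Chekuri and Quanrud(2019)}]{ChekuriQ19}
Chekuri, C.; and Quanrud, K. 2019.
On Approximating (Sparse) Covering Integer Programs.
In \emph{Proc. SODA}. arXiv:1807.11538.

\bibitem[{Chen, Harris, and Srinivasan(2021)}]{ChenHS21}
Chen, A.; Harris, D.~G.; and Srinivasan, A. 2021.
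Partial Resampling to Approximate Covering Integer Programs.
\emph{Random Struct. Algorithms}, 58(1): 68--93.

\bibitem[{Das et~al.(2026)}]{Das26}
Das, A.; Froese, V.; Grillo, M.; Gupta, D.; Hertrich, C.; Logarajah, T.~J.; Loho, G.; More, M.; and Stargalla, M. 2026.
Parameterized Complexity of $L_p$-Lipschitz Constants for Input Convex Neural Networks and $L_p$-Norm Maximization over Zonotopes.
arXiv:2608.24865.

\bibitem[{Dewasurendra and Jayawardhana(2026)}]{Dewasurendra26}
Dewasurendra, P.; and Jayawardhana, S. 2026.
Convex Networks Remain Hard to Certify: Dimension-Accuracy Barriers for Lipschitz Constants.
arXiv:2608.16150.

\bibitem[{Edelsbrunner, O'Rourke, and Seidel(1986)}]{EOS86}
Edelsbrunner, H.; O'Rourke, J.; and Seidel, R. 1986.
Constructing Arrangements of Lines and Hyperplanes with Applications.
\emph{SIAM J. Comput.}, 15(2): 341--363.

\bibitem[{Elbassioni, Karapetyan, and Nguyen(2019)}]{ElbassioniKN19}
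Elbassioni, K.; Karapetyan, A.; and Nguyen, T.~T. 2019.
Approximation Schemes for r-Weighted Minimization Knapsack Problems.
\emph{Ann. Oper. Res.}, 279(1--2): 367--386.

\bibitem[{Feige(1998)}]{Feige98}
Feige, U. 1998.
A Threshold of $\ln n$ for Approximating Set Cover.
\emph{J. ACM}, 45(4): 634--652.

\bibitem[{Gr\"otschel, Lov\'asz, and Schrijver(1988)}]{GLS88}
Gr\"otschel, M.; Lov\'asz, L.; and Schrijver, A. 1988.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[{H{\aa}stad(2001)}]{Hastad01}
H{\aa}stad, J. 2001.
Some Optimal Inapproximability Results.
\emph{J. ACM}, 48(4): 798--859.

\bibitem[{Kolliopoulos and Young(2005)}]{KolliopoulosY05}
Kolliopoulos, S.~G.; and Young, N.~E. 2005.
Approximation Algorithms for Covering/Packing Integer Programs.
\emph{J. Comput. Syst. Sci.}, 71(4): 495--505.

\bibitem[{Lund and Yannakakis(1994)}]{LundY94}
Lund, C.; and Yannakakis, M. 1994.
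On the Hardness of Approximating Minimization Problems.
\emph{J. ACM}, 41(5): 960--981.

\bibitem[{Moshkovitz(2015)}]{Moshkovitz15}
Moshkovitz, D. 2015.
The Projection Games Conjecture and the NP-Hardness of $\ln n$-Approximating Set-Cover.
\emph{Theory Comput.}, 11: 221--235.

\bibitem[{Nguyen et~al.(2023)}]{NguyenEKK23}
Nguyen, T.~T.; Elbassioni, K.; Karapetyan, A.; and Khonji, M. 2023.
Improved Approximation Guarantees for Power Scheduling Problems With Sum-of-Squares Constraints.
arXiv preprint, December 2023.

\bibitem[{Onn and Rothblum(2004)}]{OnnR04}
Onn, S.; and Rothblum, U.~G. 2004.
Convex Combinatorial Optimization.
\emph{Discrete Comput. Geom.}, 32(4): 549--566.

\bibitem[{Raz(1998)}]{Raz98}
Raz, R. 1998.
A Parallel Repetition Theorem.
\emph{SIAM J. Comput.}, 27(3): 763--803.

\bibitem[{Trevisan(2001)}]{Trevisan01}
Trevisan, L. 2001.
Non-Approximability Results for Optimization Problems on Bounded Degree Instances.
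In \emph{Proc. STOC}, 453--461.

\bibitem[{Yu and Chau(2013)}]{YuC13}
Yu, L.; and Chau, C. 2013.
Complex-Demand Knapsack Problems and Incentives in AC Power Systems.
In \emph{Proc. AAMAS}, 973--980.

\end{thebibliography}

\end{document}
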